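# Limits of Distance-Based Estimation of Conditional Functions with Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the conditional distribution of a scalar response given a centred Gaussian covariate in a Hilbert space. We study all estimators that see a sample curve only through its distance to the target curve and a fixed number of principal scores, and we measure the error at a new random curve. Firstly, we prove that if the covariance spectrum is dense enough, as it is for Brownian motion, no such estimator is consistent for all measurable conditional distributions. Even with independent data and a known covariate law, its worst asymptotic error for a binary response is at least 1/2, the error of a constant guess. Then, for sparse spectra, we show that an average of kernel estimators converges almost completely for every conditional distribution, under α-mixing at rate $n^{-a}$, $a>1$. For eigenvalues $\exp(-\gamma j/\ln (j+2))$, the first case occurs for small $\gamma$ and the second for $\gamma>1$. Finally, for eigenvalues $\lambda_j\sim cj^{-p}$ and $b$-Hölder models with $b\le1$, the best rate in this class is $(\ln n)^{-b(p-1)/2}$, and a kernel estimator attains it.

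**Keywords** Functional data · Local linear estimation · Universal consistency · Gaussian measure · Almost-complete convergence.

**Mathematics Subject Classification (2010)** 62G05 · 62G20 · 62G08 · 28C20

## 1 Introduction

Many nonparametric estimators with a functional covariate predict at a curve $x$ from the pairs $(d(X_i,x),Y_i)$. The kernel and nearest neighbour methods of [5] are of this kind. The local linear estimator of [2] adds a locating function $\beta(X_i,x)$. It was adapted to the conditional distribution in [10], and studied for α-mixing samples by Leulmi and Leulmi [7] and by Matsuoka and Torrent [9]. Their bias bounds have the same order as for the kernel method, while their simulations show smaller prediction errors.

In the experiment of [7], $\beta$ is the distance itself, so the two competitors receive the same information, and the error is averaged over new curves. In finite dimension, extrapolation in the distance does reduce the bias [11]. This leads to our question: what can be achieved at a new curve by any treatment of the distances?

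The known inconsistency results concern particular weights. Preiss [12] found a Gaussian measure for which averages over small balls fail to recover a Borel function; see [13] for a stronger example and [16] for a positive result. Cérou and Guyader [3] linked such failures to the nearest neighbour rule. The recent preprint [19] gives a spectral condition that is necessary for Gaussian differentiation. These results leave room for signed weights, nonlinear rules and combinations of radii, and Remark 2 below shows that such devices can help. The lower bounds at a fixed curve in [4,8] apply to all estimators, but their unfavourable models are built around the target.

Our first goal is to rule out all these devices at once when the spectrum is dense (see section 2). The obstruction comes from using only distances to the target, since universally consistent classifiers exist in every separable metric space [6].

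The proof starts from a known phenomenon: the neighbours of a typical curve have unusually small scores (compare [12,19], and hubness in [14]). We build a function that is close to $\pm1$ at typical curves and close to $0$ at their neighbours. The new step is to control its Gaussian averages for complex bandwidths. Laplace inversion then shows that, seen from a typical $x$, this function looks exactly like a small function of one score that vanishes at $x$. A single random function of that score hides these copies for all $x$ simultaneously. The conclusion follows by the classical method of two fuzzy hypotheses [17].

Our second goal is to show that the spectral condition has the right order, by giving a consistent distance-based estimator on the other side of it (see section 3). In section 4, we find the best rate of distance-based estimation for Hölder models and treat the conditional quantile. Section 5 contains examples, and the lemmas are proved in the last section.

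Throughout, $\mathscr F$ is an infinite-dimensional separable Hilbert space and $d(x,z)=\|x-z\|$. The law $\mu$ of $X$ is centred Gaussian. Its covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $(e_j)$. The scores $\zeta_j(z)=\langle z,e_j\rangle/\sqrt{\lambda_j}$ are independent $N(0,1)$ under $\mu$, and $\xi_j=\zeta_j(x)$ denotes a score of the target. We put
$$s_j=\ln(1/\lambda_j),\qquad \mathcal N_\delta(s)=\#\{j:\ s\le s_j<s+\delta\},\qquad \kappa(u)=\frac{u}{(1+u)^2}.$$
For $t\ge0$, let $E_{t,x}$ be the expectation under the probability proportional to $e^{-t\|z-x\|^2}\mu(dz)$. Under it the scores are independent and normal, with means and variances
$$\bar\zeta_j=\frac{u_j\xi_j}{1+u_j},\qquad v_j=\frac1{1+u_j},\qquad\text{where }u_j=2t\lambda_j. \tag{1}$$

**Definition 1** The mixing coefficient $\alpha(n)$ of a stationary sequence is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $k$, all events $A$ determined by the terms up to time $k$, and all events $B$ determined by the terms from time $k+n$ on.

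**Definition 2** We write $Z_n=O_{a.co.}(r_n)$ if $\sum_nP(|Z_n|>Cr_n)<\infty$ for some $C$. We say that $Z_n\to0$ almost completely if $\sum_nP(|Z_n|>\eta)<\infty$ for every $\eta>0$.

## 2 Model and failure of distance-based estimation

Let $(X_i,Y_i)_{i\le n}$ be distributed as $(X,Y)\in\mathscr F\times\mathbb R$, and let $F^x(y)=P(Y\le y\mid X=x)$. Fix an integer $r\ge0$ and set
$$Z^x(z)=\big(\|z-x\|,\zeta_1(z),\dots,\zeta_r(z)\big).$$
We call an estimator *distance-based* if
$$\widehat F_n^x(y)=T_n\big(x,y,(Z^x(X_i),Y_i)_{i\le n},U\big). \tag{2}$$
Here $T_n$ is any measurable map, which may depend on $\mu$, and $U$ is an independent randomization.

This class contains the kernel and nearest neighbour estimators, and local polynomials of any degree in the distance. It also contains the local linear estimator of [7,10] whenever $\beta(z,x)$ is a function of $x$ and $Z^x(z)$. Examples are $\beta=d$, $\beta(z,x)=\langle e_1,z-x\rangle$ and the semimetric of the first $r$ principal components. Bandwidths may be selected from the data appearing in (2). Arbitrary locating functions, and cross-validation using distances between sample curves, are outside the definition.

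We use the following conditions.

(H1) The sequence $(X_i,Y_i)$ is strictly stationary, with $\alpha(n)\le Cn^{-a}$ for some $a>1$.

(H2) $\mathcal N_{\delta_0}(s)\ge C_0\ln s$ for all large $s$.

(H3) $\mathcal N_1(s)\le\ln s$ for all large $s$.

(H4) $\lambda_j\sim cj^{-p}$ for some $c>0$ and $p>1$.

In (H2), $\delta_0$ and $C_0$ are absolute constants, namely $\delta$ and $2C_1$ of Lemma 1 for $q=0$. Thus (H2) holds whenever $\mathcal N_\delta(s)/\ln s\to\infty$ for every $\delta>0$, and in particular under (H4).

For a Borel function $m:\mathscr F\to[0,1]$, the *binary model* $m$ consists of independent pairs with $Y\in\{0,1\}$ and $F^x(0)=m(x)$. It satisfies (H1). Its prediction risk is
$$R_n(m)=E\int|\widehat F_n^x(0)-m(x)|\,\mu(dx).$$

**Theorem 1** *Assume (H2). For every sequence of distance-based estimators,*
$$\sup_m\ \limsup_{n\to\infty}R_n(m)\ge\frac12 .$$

The constant estimator $1/2$ has risk at most $1/2$, so the bound is sharp. Notice that $m$ depends neither on $n$ nor on the target. The proof rests on three lemmas, proved in the Appendix.

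**Lemma 1** *Let $q\in[0,1)$. There are positive constants $\varepsilon\le1/20$, $\delta$, $c_1$ and $C_1\ge4/c_1$, depending only on $q$, with the following property. Suppose that for all large $k$, $B_k$ is a set of $D_k$ indices $j$ with $k\delta\le s_j<(k+1)\delta$, where*
$$D_k\ge C_1\ln k\qquad\text{and}\qquad D_{k+1}/D_k\to e^{q\delta}.$$
*Then for large $k$ there are functions $f_k:\mathscr F\to[0,1]$ of the scores in $B_k$ such that:*

*i) $f_k$ is Lipschitz with constant at most $C(e^{k\delta}/D_k)^{1/2}$, and $\int(1-f_k)\,d\mu\le Ce^{-2D_k/C_1}$.*

*ii) Let $T,\eta>0$, let $k_0$ be large enough, and put $f=\prod_{k\ge k_0}f_k$. Then $\int f\,d\mu\ge1-\eta$. For all $x$ in a Borel set $G$ with $\mu(G)\ge1-\eta$, the map $t\mapsto E_{t,x}f$ extends holomorphically to*
$$U_T=\{|\arg t|<\pi/2+\varepsilon\}\cup\{|t|<T\}.$$
*Uniformly in $x\in G$ and $t\in U_T$,*
$$|E_{t,x}f|\le Ce^{-c_1D_{k(t)}},\qquad k(t)=\max\big(k_0,\lfloor\delta^{-1}\ln(2|t|)\rfloor\big).$$

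Write $\zeta_*=\zeta_{r+1}$ and $\xi_*=\xi_{r+1}$. For a continuous function $\psi$ on $\mathbb R$ that is differentiable away from $\xi$, let
$$[\psi]_\xi=\sup_{\zeta\ne\xi}\ e^{\rho}\ln^3(2+1/\rho)\,\big(|\psi(\zeta)|+\rho|\psi'(\zeta)|\big),\qquad\rho=|\zeta-\xi|.$$
If this quantity is finite, then $\psi(\xi)=0$.

**Lemma 2** *In the setting of Lemma 1, suppose that infinitely many indices lie outside the blocks $B_k$. For each $\eta\in(0,1/5)$ there is $A>0$ such that the following holds for every $\eta'>0$. There are a Lipschitz function $S_0:\mathscr F\to[-1,1]$, an integer $k_0$ and a Borel set $G'\subset\{x:|\xi_*|\le A\}$ such that*
$$S=S_0\prod_{k\ge k_0}f_k\qquad\text{satisfies}\qquad\int_{G'}|S|\,d\mu\ge1-5\eta. \tag{3}$$
*For each $x\in G'$ there is a function $\psi_x$ with $[\psi_x]_{\xi_*}\le\eta'$ and*
$$E\big[S(X)-\psi_x(\zeta_*(X))\ \big|\ Z^x(X)\big]=0. \tag{4}$$
*If $q>0$, then $\psi_x$ is also continuously differentiable and $[\psi_x']_{\xi_*}\le\eta'$.*

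**Lemma 3** *There is a jointly measurable random function $M$ on $\mathbb R$, with $\sup|M|\le1$ and $\int|M|\le1$, having the following property. If $|\xi|\le A$ and $[\psi]_\xi<\infty$, then $M$ can be coupled with a copy $M'$ so that*
$$P(M'=M+\psi)\ge1-C_A[\psi]_\xi .$$

**Proof of Theorem 1.** We may assume that the estimators take values in $[0,1]$. Take $q=0$ and $D_k=\lceil C_1\ln k\rceil$. Condition (H2) provides the blocks and leaves infinitely many indices unused. Fix $\eta\in(0,1/5)$ and apply Lemma 2 with $\eta'=\eta^2/(2C_A)$. Draw $M$ and an independent fair sign, and consider the random model
$$m_{\pm,M}=\tfrac12\big[1\pm(1-\eta)S+\eta M(\zeta_*)\big].$$
Its law depends neither on $x$ nor on $n$.

Fix $x\in G'$. By Lemma 3, a copy $M'$ equals $M+2(1-\eta)\eta^{-1}\psi_x$ with probability at least $1-\eta$. On this event,
$$m_{+,M}-m_{-,M'}=(1-\eta)\big(S-\psi_x(\zeta_*)\big).$$
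By (4), the pair $(Z^x(X),Y)$ has the same law in these two models. Hence so does $\widehat F_n^x(0)$. Since $\psi_x(\xi_*)=0$, the two models differ at $x$ by $(1-\eta)S(x)$. Their risks at $x$ therefore add up to at least $(1-\eta)|S(x)|$.

Averaging over the coupling and integrating over $G'$, we obtain, for every $n$,
$$E\,R_n(m_{\pm,M})\ge\tfrac12(1-\eta)^2(1-5\eta).$$
As $R_n\le1$, Fatou's lemma gives the same lower bound for $E\limsup_nR_n(m_{\pm,M})$. Some fixed model thus satisfies it, and $\eta$ is arbitrary. ∎

**Remark 1** The two laws in this proof are exactly equal. The argument would be unchanged if the estimator were given the law of $(Z^x(X),Y)$ in place of a sample.

## 3 Almost-complete convergence for sparse spectra

Consider the kernel estimator
$$\widehat F^x_{n,t}(y)=\frac{\sum_{i=1}^ne^{-t\|X_i-x\|^2}1_{\{Y_i\le y\}}}{\sum_{i=1}^ne^{-t\|X_i-x\|^2}}$$
and its average over bandwidths
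$$\overline F_n=\frac1{K_n}\sum_{k=1}^{K_n}\widehat F_{n,t_k},\qquad t_k=e^k/2,\qquad K_n=\lceil\tfrac12\ln\ln n\rceil\quad(n\ge3).$$
Both are distance-based with $r=0$, and $\overline F_n$ requires no knowledge of $\mu$. For any estimator, put
$$\mathcal E(\widehat F)=\sup_{y\in\mathbb R}\int|\widehat F^x(y)-F^x(y)|\,\mu(dx).$$

**Theorem 2** *Assume (H1) and (H3). For every conditional distribution, $\mathcal E(\overline F_n)\to0$ almost completely.*

Let $F_t^x(y)=E_{t,x}F^{\,\cdot}(y)$. We use the decomposition
$$\widehat F_{n,t}-F=(\widehat F_{n,t}-F_t)+(F_t-F) \tag{5}$$
and the following consequence of (1):
$$\Delta(t)^2:=\int E_{t,x}\|\cdot-x\|^2\,\mu(dx)\le2\sum_j\frac{\lambda_j}{1+2t\lambda_j}\longrightarrow0\quad(t\to\infty). \tag{6}$$

**Lemma 4** *Under (H1), there are $\nu,C>0$ such that, whenever $\prod_j(1+2t\lambda_j)\le n^\nu$,*
$$P\Big(\sup_y\int|\widehat F^x_{n,t}(y)-F_t^x(y)|\,\mu(dx)>2n^{-\nu/2}\Big)\le Cn^{-1-\nu}.$$

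**Lemma 5** *Under (H3), the operators $\mathcal A_Kh(x)=K^{-1}\sum_{k=1}^KE_{t_k,x}h$ are uniformly bounded from $L^2(\mu)$ to $L^1(\mu)$.*

**Proof of Theorem 2.** For $k\le K_n$ we have $\prod_j(1+2t_k\lambda_j)\le e^{C\sqrt{\ln n}}$. Lemma 4 and a union bound over $k$ therefore control the first term of (5).

By (6), $\mathcal A_Kh\to h$ in $L^1(\mu)$ for bounded Lipschitz $h$. By density and Lemma 5, this convergence holds uniformly on every totally bounded subset of $L^2(\mu)$. The functions $x\mapsto F^x(y)$ form such a subset, because
$$\int|F^x(y)-F^x(y')|^2\mu(dx)\le|P(Y\le y)-P(Y\le y')|.$$
This controls the average of the second term of (5). ∎

**Remark 2** The averaging is essential when $\mathcal N_1(s)\to\infty$, which (H3) allows. The reason is the known mechanism recalled in the introduction.

Let $A_t$ be the set where the mean of $\zeta_j^2$, over the indices with $e^{-1}<u_j\le1$, is at most $0.9$. After integration over $x$, (1) gives these scores variances $1-\kappa(u_j)<0.81$. So $\mu(A_t)\to0$, while $\int E_{t,x}1_{A_t}\,\mu(dx)\to1$. Given any sequence $t\to\infty$, let $A'$ be the union of the $A_t$ along a sparse subsequence. Then $E_{t,\cdot}1_{A'}$ does not converge to $1_{A'}$ in $L^1(\mu)$.

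## 4 Rates of convergence

### 4.1 The conditional distribution

For $0<b\le1$, let $\mathcal H_b$ be the class of models such that $\sup_y|F^x(y)-F^z(y)|\le\|x-z\|^b$ for all $x,z$.

**Theorem 3** *Assume (H4).*

*i) There is $c_2>0$ such that, for all large $n$, every distance-based estimator has*
$$R_n(m)\ge c_2(\ln n)^{-b(p-1)/2}$$
*in some binary model $m\in\mathcal H_b$.*

*ii) Under (H1), if the model is in $\mathcal H_b$ and $t=c_3(\ln n)^p$ with $c_3>0$ small enough, then*
$$\mathcal E(\widehat F_{n,t})=O_{a.co.}\big((\ln n)^{-b(p-1)/2}\big).$$

In particular, the local linear estimators listed in section 2 cannot improve the worst-case order of the kernel method on $\mathcal H_b$.

**Proof.** i) We may again assume that the estimator takes values in $[0,1]$. Take $q=1/p$. By (H4), $\mathcal N_\delta(s)\sim c^q(e^{q\delta}-1)e^{qs}$. So Lemmas 1 and 2 apply with $D_k=\lfloor c'e^{qk\delta}\rfloor$ for a small $c'>0$. Choose $\eta=1/10$ and $\eta'=\eta/(2C_A)$.

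Put $\widetilde M(\zeta)=\int_{-\infty}^\zeta M$ and consider, for $0<a_n\le1/4$,
$$m_{\pm,M}=\tfrac12+a_n\big(\pm S+\widetilde M(\zeta_*)\big).$$
Apply Lemma 3 to $2\psi_x'$. With probability at least $1-\eta$ we get $\widetilde M'=\widetilde M+2\psi_x$, where $\widetilde M'$ is the primitive of the copy $M'$. The proof of Theorem 1 then gives an average risk of at least $(1-\eta)(1-5\eta)a_n=0.45\,a_n$.

Let $S_K$ be obtained by stopping the product (3) at $K$. By Lemma 1-i), we can choose $K$ with $D_K\le C\ln n$ and $\int|S-S_K|\,d\mu\le n^{-2}$. Replacing $S$ by $S_K$ changes the law of the sample by at most $1/n$ in total variation, and the model by at most $n^{-2}$ in $L^1(\mu)$. The average risk remains at least $0.45\,a_n-2/n$.

The function $\pm S_K+\widetilde M(\zeta_*)$ is bounded by $2$. Its Lipschitz constant is at most
$$C+C\sum_{k_0\le k\le K}(e^{k\delta}/D_k)^{1/2}\le CD_K^{(p-1)/2}.$$
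Its $b$-Hölder constant is therefore at most $C(\ln n)^{b(p-1)/2}$. Taking $a_n$ to be a small multiple of $(\ln n)^{-b(p-1)/2}$ places all the truncated models in $\mathcal H_b$.

ii) Under (H4), $\sum_j\ln(1+2t\lambda_j)\le Ct^{1/p}$, so Lemma 4 applies for small $c_3$. By Jensen's inequality and (6), the second term of (5) contributes at most $\Delta(t)^b\le Ct^{-b(p-1)/(2p)}$. ∎

**Remark 3** Part i) cannot follow from a lower bound valid for all estimators. To see this, take $b=1$, a binary model and a known $\mu$, and use the Hermite approximation studied in [1].

Estimate the Hermite coefficients of $m$ with multi-indices satisfying $\sum_jn_j/\lambda_j\le L$ by sample means. Since $\int\|\nabla m\|^2d\mu\le1$, the squared bias is at most $1/L$. Each coefficient has variance at most $1/n$, and their number is at most
$$\inf_{s>0}e^{sL}\prod_j(1-e^{-s/\lambda_j})^{-1}\le\inf_{s>0}e^{sL+Cs^{-1/p}}\le e^{CL^{1/(p+1)}}.$$
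If $L$ is a small multiple of $(\ln n)^{p+1}$, the risk is $O((\ln n)^{-(p+1)/2})$. The restriction (2) thus costs at least a factor $\ln n$.

### 4.2 The conditional quantile

Fix $\alpha\in(0,1)$ and let $q_\alpha(x)=\inf\{y:F^x(y)\ge\alpha\}$. The lower bounds persist for responses with regular densities.

**Proposition 1** *Let $\widehat q_n(x)$ be of the form (2), without the argument $y$. Consider independent samples whose conditional densities are affine on $[0,1]$, with values in $[1/2,3/2]$, and the risk $E\int|\widehat q_n-q_\alpha|\,d\mu$.*

*i) Under (H2), the upper limit of this risk is positive in some fixed model.*

*ii) Under (H4), its supremum over such models in $\mathcal H_b$ is at least $c_4(\ln n)^{-b(p-1)/2}$ for large $n$, where $c_4>0$.*

**Proof.** For $m,y\in[0,1]$, put $F_m(y)=y+(m-\frac12)y(1-y)$. Since $F_m=mF_1+(1-m)F_0$, independent randomization turns a sample from the binary model $m$ into a sample with conditional distribution $F_{m(x)}$.

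The quantile $q_\alpha$ of $F_m$ ranges over a compact subinterval of $(0,1)$. On that interval,
$$m=\frac12+\frac{\alpha-q_\alpha}{q_\alpha(1-q_\alpha)}$$
is a Lipschitz function of $q_\alpha$. Projecting $\widehat q_n$ onto the interval therefore gives a distance-based estimator of $m$ with error at most $C|\widehat q_n-q_\alpha|$. Theorems 1 and 3 conclude the proof. ∎

## 5 Examples

• For Brownian motion and the Brownian bridge in $L^2[0,1]$, (H4) holds with $p=2$. No distance-based estimator is consistent for all models, and the best rate on $\mathcal H_b$ is $(\ln n)^{-b/2}$. The same holds for integrated Brownian motion with the first-derivative semimetric.

• For $\lambda_j=\exp(-j^\gamma)$, Theorem 1 applies if $0<\gamma<1$, and Theorem 2 applies if $\gamma\ge1$.

• For $\lambda_j=\exp(-\gamma j/\ln(j+2))$, we have $\mathcal N_\delta(s)\sim(\delta/\gamma)\ln s$. Theorem 1 applies if $\gamma<\delta_0/C_0$, and Theorem 2 applies if $\gamma>1$. The transition thus occurs within this family. We do not determine a critical value of $\gamma$.

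## 6 Appendix

**Proof of Lemma 1** The number $\varepsilon$ will be taken small in terms of $q$. Set
$$\delta=\varepsilon^3,\qquad c_1=\frac{\cos(q\pi/2)}{30},\qquad C_1=\max(16\varepsilon^{-6},4/c_1).$$
In this proof, the constants in $O(\cdot)$ are absolute, whereas $C$ may depend on all fixed parameters.

Let $N_k=\delta D_k$ and $Q_k=D_k^{-1}\sum_{j\in B_k}\zeta_j^2$. Write $\mathcal P(\lambda)$ for a Poisson variable with mean $\lambda$. Define $f_k(z)$ as the average of
$$P\big(\mathcal P(N_kQ_k(z))\ge l\big)$$
over the integers $l\in[(1-2\varepsilon)N_k,(1-\varepsilon)N_k]$. Let
$$G=\{x:\ |Q_k(x)-1|\le\delta\ \text{ for all }k\ge k_0\}.$$
The chi-square bound $\mu(|Q_k-1|>\delta)\le2e^{-\delta^2D_k/8}\le2k^{-2}$ gives $\mu(G)\ge1-\eta$ for large $k_0$. We also require $2Te^{-k_0\delta}\le\varepsilon/16$. We proceed in five steps.

• *Step 1: the Lipschitz constant.* For large $k$ there are at least $\varepsilon N_k/2$ values of $l$. Moreover, $\partial_\lambda P(\mathcal P(\lambda)\ge l)=P(\mathcal P(\lambda)=l-1)$. Hence
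$$0\le\partial f_k/\partial Q_k\le2\varepsilon^{-1}P\big(\mathcal P(N_kQ_k)\le N_k\big).$$
By Chebyshev's inequality, the last probability is at most $4/Q_k$ when $Q_k\ge2$. So $f_k$ is a $C$-Lipschitz function of $\sqrt{Q_k}$. The seminorm $\sqrt{Q_k}$ has Lipschitz constant at most $(e^{(k+1)\delta}/D_k)^{1/2}$. This proves the first part of i).

• *Step 2: a generating function.* On the star-shaped domain
$$\Omega=\{|\arg u|<2\pi/3\}\cup\{|u|<1/3\}$$
we have $|1+u|\ge(1+|u|)/2$. Consequently,
$$|\kappa(u)|\le4\min(|u|,|u|^{-1}),\qquad|u\kappa'(u)|\le2. \tag{7}$$
The functions $1/(1+u)$ and $u/(1+u)$, and their images under $u\partial_u$, are bounded on $\Omega$.

Fix $x\in G$ and $k\ge k_0$. For $t\in U_T$, the number $\bar u_k=2te^{-k\delta}$ and all $u_j$ with $j\in B_k$ lie in $\Omega$. For $t\ge0$, $|\omega|\le1$ and $w=\delta(1-\omega)$, (1) gives
$$\Gamma_k(\omega):=E_{t,x}e^{(\omega-1)N_kQ_k}=\prod_{j\in B_k}(1+2wv_j)^{-1/2}\exp\Big(-\frac{w\bar\zeta_j^{\,2}}{1+2wv_j}\Big).$$
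For $t\in U_T$ and $|\omega|<4$ we have $|2wv_j|\le1/2$, so the product is holomorphic there. The logarithm of its $j$-th factor is
$$-w\Big[1-\kappa(u_j)+(\xi_j^2-1)\frac{u_j^2}{(1+u_j)^2}\Big]+O\big(\delta^2(1+\xi_j^2)\big).$$
Since $u_j/\bar u_k\in(e^{-\delta},1]$, we may replace $u_j$ by $\bar u_k$ within the same error. Summing over $j$ and using $|Q_k(x)-1|\le\delta$, we get
$$\Gamma_k(\omega)=\exp\{N_k[(\omega-1)y_k+O(\delta)]\},\qquad y_k=1-\kappa(\bar u_k).$$
By Cauchy's inequality, the Taylor coefficients of $\Gamma_k$ at $0$ satisfy
$$|\Gamma_{k,i}|\le\varrho^{-i}\exp\{N_k[\varrho|y_k|-\operatorname{Re}y_k+O(\delta)]\},\qquad0<\varrho\le3. \tag{8}$$
Now $\Gamma_k(1)=1$, and for real $t\ge0$, $E_{t,x}f_k$ is the average over $l$ of
$$\sum_{i\ge l}\Gamma_{k,i}=1-\sum_{i<l}\Gamma_{k,i}.$$
This formula extends $E_{t,x}f_k$ holomorphically to $U_T$. We call $k$ *active* if $\varepsilon/16<|\bar u_k|<16/\varepsilon$.

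• *Step 3: inactive blocks.* Here $|1-y_k|\le\varepsilon/4$ by (7). Thus $|y_k|\ge1-\varepsilon/4$ and $|y_k|-\operatorname{Re}y_k\le\varepsilon^2/16$. Take $\varrho=1-\varepsilon$. Since $l\le(1-\varepsilon)N_k$ and $-(1-\varepsilon)\ln(1-\varepsilon)\le\varepsilon-\varepsilon^2/2$,
$$\varrho|y_k|-\operatorname{Re}y_k-\frac l{N_k}\ln\varrho\le\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}4-\frac{\varepsilon^2}2=-\frac{3\varepsilon^2}{16}.$$
Summing (8) over $i<l$ gives, for small $\varepsilon$,
$$|1-E_{t,x}f_k|\le\varepsilon^{-1}e^{-\varepsilon^2N_k/6}\le Ce^{-2D_k/C_1}\le Ck^{-2}. \tag{9}$$
The case $t=0$ completes i) and gives $\int f\,d\mu\ge1-\eta$ for large $k_0$.

By (9), the product $\prod_{k\ge k_0}E_{t,x}f_k$ converges locally uniformly on $U_T$. By independence it equals $E_{t,x}f$ for $t\ge0$, so it is the required extension. The product of its inactive factors is bounded.

• *Step 4: active blocks.* If $k$ is active, then $|t|>T$, so $\theta=\arg t$ satisfies $|\theta|<\pi/2+\varepsilon$. For $\operatorname{Re}u\ge0$, the identity
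$$1-\kappa(u)=\frac{u+u^{-1}+1}{u+u^{-1}+2}$$
shows that $1/2\le|1-\kappa(u)|\le1$. By (7), it follows that $1/2-2\varepsilon\le|y_k|\le1+2\varepsilon$. We may therefore take $\varrho=(1+4\varepsilon)/|y_k|\in[1+\varepsilon,3]$. Summing (8) over $i\ge l$ gives
$$|E_{t,x}f_k|\le C\exp\{N_k[\operatorname{Re}\Psi(\bar u_k)+O(\varepsilon)]\},\qquad\Psi=\kappa+\log(1-\kappa). \tag{10}$$

The zeros of $1-\kappa$ are $e^{\pm2\pi i/3}$. So $\Psi$, chosen real on the positive axis, is holomorphic in $|\arg u|<2\pi/3$. On $|\arg u|\le\pi/2+1/20$ it is $O(\min(|u|,|u|^{-1})^2)$, and $u\Psi'(u)=O(1)$.

The real part of $\Psi$ can be positive off the real axis, but its integral over all scales is negative. Indeed, rotating the ray of integration gives
$$\operatorname{Re}\int_0^\infty\Psi(se^{i\theta})\frac{ds}{s^{1+q}}=\cos(q\theta)\int_0^\infty\Psi(s)\frac{ds}{s^{1+q}}\le-\frac{\cos(q\pi/2)}{24}. \tag{11}$$
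For the inequality, use $\Psi(s)\le-\kappa(s)^2/2$, the symmetry $\kappa(s)=\kappa(1/s)$ and $\int_0^\infty\kappa(s)^2ds/s=1/6$. They show that the second integral is at most $-1/12$. Also $\cos(q\theta)\ge\frac12\cos(q\pi/2)$ for small $\varepsilon$.

• *Step 5: the product.* Let $|t|\to\infty$. The active indices are bounded in number and lie within a bounded distance of $k(t)$. For these indices,
$$N_k=\delta D_{k(t)}|\bar u_{k(t)}|^q\,|\bar u_k|^{-q}(1+o(1)),\qquad|\bar u_{k(t)}|\ge1.$$
The points $\ln|\bar u_k|$ are spaced by $\delta$, and $\delta\sum_{k\text{ active}}|\bar u_k|^{-q}=O(\varepsilon^{-q}\ln(1/\varepsilon))$. Comparing the Riemann sum with its integral, and using the bounds on $\Psi$ and $u\Psi'$, we find
$$\delta\sum_{k\text{ active}}\frac{\operatorname{Re}\Psi(\bar u_k)+O(\varepsilon)}{|\bar u_k|^{q}}=\operatorname{Re}\int_0^\infty\Psi(se^{i\theta})\frac{ds}{s^{1+q}}+O\big(\varepsilon^{1-q}\ln(1/\varepsilon)\big).$$
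Since $q<1$, we can fix $\varepsilon$ so small that, by (11), the right side is at most $-\cos(q\pi/2)/25$. By (10), the product of the active factors is then at most $Ce^{-c_1D_{k(t)}}$ for large $|t|$.

For bounded $|t|$, only finitely many blocks can be active, and (10) bounds each of them. All these estimates are uniform in $x\in G$. ∎

**Proof of Lemma 2** Put $\tau_0=(1+\eta)/2$ and $t(\sigma)=(\sigma-\tau_0)/\lambda_{r+1}$. Let $\Sigma$ be the closed sector $|\arg\sigma|\le(\pi+\varepsilon)/2$, including $0$. Choose $T$ so that $t(\Sigma)\subset U_T$. Take $f$ and $G$ from Lemma 1, with $k_0$ so large that the blocks avoid $1,\dots,r+1$.

Choose $A$ with $\mu(|\zeta_1|>A)\le\eta/2$. Let $\chi$ be a sine polynomial with $|\chi|\le1$ and $\int|\chi(\zeta_1)|\,d\mu\ge1-\eta$; a Fejér mean of $\operatorname{sign}(\sin\zeta)$ will do. For a large index $J$ outside the blocks, set
$$S_0=e^{-\eta\zeta_*^2}\chi(\zeta_J),\qquad G'=G\cap\{|\xi_*|\le A,\ |\xi_J|\le A\}.$$
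By independence, $\int|S|\,d\mu\ge(1-\eta)^3$. Since $\mu(G')\ge1-2\eta$, (3) follows. Below, constants are independent of $J$ and of $x\in G'$, and $o(1)$ refers to $J\to\infty$, uniformly in the other variables.

• *Step 1: the transform.* By (1), $E_{t,x}\sin(l\zeta_J)=\sin(l\bar\zeta_J)e^{-l^2v_J/2}$. So for large $J$, $E_{t,x}\chi(\zeta_J)$ is holomorphic on $U_T$ and bounded by $C\min(1,\lambda_J|t|)$.

With $\varphi$ the standard normal density, put
$$\Lambda(\tau)=\int e^{-\eta\zeta^2-\tau(\zeta-\xi_*)^2}\varphi(\zeta)\,d\zeta=(1+2\eta+2\tau)^{-1/2}\exp\Big(-\frac{(1+2\eta)\tau\xi_*^2}{1+2\eta+2\tau}\Big).$$
At $\tau=\sigma-\tau_0$ the denominator is $\eta+2\sigma$. Using the last expression for $\Lambda$, the function
$$\Theta(\sigma)=\Lambda(\sigma-\tau_0)\cdot E_{t(\sigma),x}\chi(\zeta_J)\cdot E_{t(\sigma),x}f$$
is therefore holomorphic near $\Sigma$. On $\Sigma$,
$$|\Theta(\sigma)|\le C(1+|\sigma|)^{-1/2}\min\big(1,\lambda_J(1+|\sigma|)\big)\,e^{-c_1D_{k(t(\sigma))}}.$$
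As $c_1C_1\ge4$, the last factor is at most $C\ln^{-4}(2+|\sigma|)$. Hence
$$|\Theta(\sigma)|\le o(1)\,(1+|\sigma|)^{-1/2}\ln^{-3}(2+|\sigma|). \tag{12}$$
If $q>0$, then $D_k$ grows geometrically, and we even have $|\Theta(\sigma)|\le o(1)(1+|\sigma|)^{-5}$.

• *Step 2: inversion.* Orient $\partial\Sigma$ upwards and define, for $s>0$,
$$g(s)=\frac1{2\pi i}\int_{\partial\Sigma}e^{\sigma s}\Theta(\sigma)\,d\sigma .$$
This function is real, by conjugate symmetry. On $\partial\Sigma$ we have $\operatorname{Re}\sigma=-|\sigma|\sin(\varepsilon/2)$. Fubini's theorem, (12) and Cauchy's formula then give
$$\int_0^\infty e^{-\sigma s}g(s)\,ds=\Theta(\sigma),\qquad\sigma>0.$$
Differentiate under the integral sign and use (12), splitting the integral at $|\sigma|=s^{-1/2}$ when $s<1$. This yields
$$|g(s)|+s|g'(s)|\le o(1)\,s^{-1/2}\ln^{-3}(2+1/s). \tag{13}$$

With $\rho=|\zeta-\xi_*|$, define
$$\psi_x(\zeta)=\rho\,g(\rho^2)\,\frac{e^{-\tau_0\rho^2}}{\varphi(\zeta)},\qquad\psi_x(\xi_*)=0.$$
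The fraction and its first two derivatives are bounded by $Ce^{-\eta\rho^2/4}$. So (13) gives $[\psi_x]_{\xi_*}=o(1)$.

If $q>0$, then $g$, $g'$ and $g''$ extend continuously to $[0,\infty)$ and are uniformly $o(1)$. Moreover $g(0)=0$, by Cauchy's theorem. The function $\rho g(\rho^2)$ and its first two derivatives are then bounded by $o(1)\rho^3$, $o(1)\rho^2$ and $o(1)(\rho+\rho^3)$ respectively. Thus $\psi_x$ is continuously differentiable and $[\psi_x']_{\xi_*}=o(1)$. We fix $J$ so that the relevant quantities are at most $\eta'$.

• *Step 3: the identity (4).* For $\tau\ge0$,
$$\int\psi_x(\zeta)e^{-\tau(\zeta-\xi_*)^2}\varphi(\zeta)\,d\zeta=\int_0^\infty g(s)e^{-(\tau+\tau_0)s}ds=\Theta(\tau+\tau_0).$$
Take $\tau=t\lambda_{r+1}$ and divide by $\int e^{-\tau(\zeta-\xi_*)^2}\varphi(\zeta)\,d\zeta$. Since the scores are independent under $E_{t,x}$, we obtain $E_{t,x}\psi_x(\zeta_*)=E_{t,x}S$.

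Neither function involves the first $r$ scores. So for every bounded Borel function $h$ of those scores and every $t\ge0$,
$$\int\big(S-\psi_x(\zeta_*)\big)\,h\,e^{-t\|z-x\|^2}\mu(dz)=0.$$
Uniqueness of the Laplace transform for finite signed measures gives (4). ∎

**Proof of Lemma 3** We use the Haar system $(H_I)$ on $\mathbb R$, normalized in the supremum norm. Level $0$ consists of the indicators of the intervals $[n,n+1)$. Level $l\ge1$ consists of the Haar wavelets on the dyadic intervals of length $2^{1-l}$. If $H_I$ has level $l$ and its interval $I$ lies in $[n,n+1)$, put
$$\sigma_I=\tfrac14(1+l)^{-2}(1+|n|)^{-2}.$$
Let $M=\sum_I\sigma_IV_IH_I$, where the $V_I$ are independent with density $\cos^2(\pi v/2)$ on $[-1,1]$. Since $\sum_{l\ge0}\sum_{n\in\mathbb Z}(1+l)^{-2}(1+|n|)^{-2}<4$, the series converges uniformly, $\sup|M|\le1$ and $\int|M|\le1$.

Being continuous, $\psi$ is the pointwise sum of its Haar series $\sum_Ic_IH_I$. We have $|c_I|\le\sup_I|\psi|$, and for $l\ge1$, $|c_I|$ is also at most the oscillation of $\psi$ on $I$. Let $i=\lfloor\operatorname{dist}(I,\xi)/|I|\rfloor$. Each value of $i$ occurs at most three times per level, and for $l\ge1$,
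$$|c_I|\le C[\psi]_\xi\,\frac{e^{-\operatorname{dist}(I,\xi)}}{1+i}\,\ln^{-3}\Big(2+\frac{2^l}{2+i}\Big).$$
As $|\xi|\le A$, the exponential absorbs the factor $(1+|n|)^2$ in $1/\sigma_I$. It also makes the contribution of level $0$ summable. Splitting the sum over $i$ at $2^{l/2}$, we get
$$\sum_I(c_I/\sigma_I)^2\le C_A[\psi]_\xi^2\sum_{l\ge0}(1+l)^{4-6}\le C_A[\psi]_\xi^2 .$$

The square root of the density of $V_I$ is absolutely continuous, and its derivative has $L^2$ norm $\pi/2$. So the Hellinger distance between $V_I$ and $V_I+c_I/\sigma_I$ is at most $\pi|c_I|/(2\sigma_I)$. Squared Hellinger distances are subadditive over products, and the Hellinger distance dominates total variation. Hence the laws of $(V_I)$ and $(V_I+c_I/\sigma_I)$ are within $C_A[\psi]_\xi$ in total variation. A maximal coupling completes the proof. ∎

**Proof of Lemma 4** We use the following moment inequality ([18, Theorem 2]; see also [15, Theorem 6.3]). Let $(W_i)$ be stationary, centred and bounded by $1$, with $\alpha(n)\le Cn^{-a}$. If $2<\ell<2a$, then
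$$E|W_1+\dots+W_n|^\ell\le C'n^{\ell/2},$$
where $C'$ depends only on $C$, $a$ and $\ell$. Fix such an $\ell$.

For a lower half-line $I$, possibly $\mathbb R$, put
$$\widehat N^x(I)=\frac1n\sum_{i=1}^ne^{-t\|X_i-x\|^2}1_I(Y_i),\qquad \Xi_x=\sup_I|\widehat N^x(I)-E\widehat N^x(I)|.$$
The mean of the denominator is
$$L_x=E\widehat N^x(\mathbb R)=\prod_j(1+u_j)^{-1/2}\exp\Big(-\frac{u_j\xi_j^2}{2(1+u_j)}\Big).$$
Consequently $\int L_x^{-1}\mu(dx)=\prod_j(1+u_j)\le n^\nu$. For all $y$,
$$|\widehat F^x_{n,t}(y)-F^x_t(y)|\le\min(1,2\Xi_x/L_x)\le(2\Xi_x/L_x)^{1/2}.$$
By the Cauchy–Schwarz inequality, it suffices to bound $P(\int\Xi_x\,\mu(dx)>2n^{-2\nu})$.

Quantiles of $Y$ provide $O(n^{2\nu})$ half-lines, open or closed and including $\emptyset$ and $\mathbb R$, with the following property. Every lower half-line lies between two of them whose probabilities differ by at most $n^{-2\nu}$. Thus $\Xi_x$ exceeds the maximum over this finite family by at most $n^{-2\nu}$.

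Markov's inequality, Jensen's inequality and the moment inequality now bound the probability by $Cn^{2\nu(1+\ell)-\ell/2}$. Since $\ell>2$, this is at most $Cn^{-1-\nu}$ for small $\nu$. ∎

**Proof of Lemma 5** Draw $x$ from $\mu$, and then $z$ from the law defining $E_{t_k,x}$. By (1), the scores of $z$ are independent and centred normal, with variances $1-\kappa_{kj}$, where
$$\kappa_{kj}=\kappa(e^{k-s_j})\le\min(1/4,e^{-|k-s_j|}).$$
The densities of the first scores with respect to $\mu$ form a martingale. It is bounded in $L^2(\mu)$, because $\sum_j\kappa_{kj}^2<\infty$. Its limit $\pi_k$ is the density of $z$, and Gaussian integration gives
$$\int\pi_k\pi_l\,d\mu=\prod_j(1-\kappa_{kj}\kappa_{lj})^{-1/2}\le\exp\Big(\sum_j\kappa_{kj}\kappa_{lj}\Big).$$

Let $k,l\le K$, and group the $s_j$ by the intervals $[i,i+1)$, $i\in\mathbb Z$. For each integer $e\ge0$, two of these intervals are at distance $e$ from $k$. By (H3), each of them contains at most $\ln K+e+C$ of the $s_j$. Since $2\sum_{i\ge0}\min(1/16,\exp(-2i))<1/3$, we get
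$$\sum_j\kappa_{kj}^2\le\tfrac13\ln K+C.$$
By the Cauchy–Schwarz inequality, $\int\pi_k\pi_l\,d\mu\le CK^{1/3}$ for all such pairs.

We also have
$$\sum_j\kappa_{kj}\kappa_{lj}\le \exp(-|k-l|/2)\sum_j\exp(-|k-s_j|/2)\le C(1+\ln K)\exp(-|k-l|/2).$$
This is bounded when $|k-l|\ge\sqrt K$, and there are at most $3K^{3/2}$ other pairs. Therefore $\bar\pi_K=K^{-1}\sum_{k\le K}\pi_k$ satisfies $\int\bar\pi_K^2\,d\mu\le C+CK^{-1/6}$. Finally,
$$\|\mathcal A_Kh\|_{L^1(\mu)}\le\int|h|\,\bar\pi_K\,d\mu\le C\|h\|_{L^2(\mu)}.\qquad∎$$
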